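# A dimension-free Kalai–Kleitman bound for the multiple pivot simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract** A multiple pivot of width $k$ adds at most $k$ columns to the current basis and moves to an optimal basis of the resulting subproblem. This paper proves that every linear program with $r$ equality constraints and an optimal solution can be solved, from any feasible basis, by a number of such pivots that depends only on $r/k$ and is quasi-polynomial in this ratio. Consequently, a constant number of pivots of width $\varepsilon r$ suffices, and so do $r^{1+o(1)}$ pivots of width $r/2^{\sqrt{\log r}}$. The entering sets may contain nonimproving columns. The theorem establishes that short pivot sequences exist; it does not supply an efficient pricing rule. In contrast, the rule that always takes the best $k$ columns can need $2^{\Omega(r/k)}$ pivots.

**Keywords** Linear programming · Simplex method · Multiple pivots · Block pivots · Hirsch conjecture

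**Mathematics Subject Classification** 90C05 · 90C49 · 52B05

## 1 Introduction

The simplex method brings one column into the basis per iteration. Vitor and Easton (2018) described a general multiple pivot simplex method, in which a set of columns is added to the basis and the resulting subproblem is solved exactly. They implemented the case of two columns, observed about 41% fewer pivots, and proposed pivots on three or more columns as future research. This paper asks how many iterations are needed in the worst case when $k$ columns may enter at once.

For $k=1$, the question is the monotone diameter problem for polyhedra. Santos (2012) disproved the Hirsch conjecture, and its polynomial version was disproved in 2026 (see the account in Baligács et al. 2026). Thus, no rule for single pivots is polynomial. In the other direction, Kalai and Kleitman (1992) proved a quasi-polynomial diameter bound, which also has a monotone version (Kalai 1997). Todd (2014), Sukegawa (2019), and Liu et al. (2026) sharpened the diameter bound.

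Less is known about wider pivots. If the program has $r$ equality constraints and $k\ge r$, then one pivot suffices, because an entire optimal basis can enter. The sampling methods of Clarkson (1995) select columns efficiently, but their subproblems have at least of order $r^2$ columns. The bounds of Yang (2020) for double pivots depend on the numerical data. Natura (2026) obtained a polynomial bound for circuit steps, whose iterates need not be basic solutions.

The closest earlier work is Kalai (1992), who studied paths whose steps are faces rather than edges. He used the fact that a large family of sets has two members with a large intersection. On its own, that counting step leads to bounds that are exponential in $r/k$, and no priority is claimed here for mere boundedness when $r/k$ is fixed.

This paper proves a quasi-polynomial bound in $r/k$. All logarithms have base 2. For $1\le k\le r$, define

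$$L=\left\lceil \log \frac{4r}{k}\right\rceil,\qquad \Phi(r/k)=2^{L^2+3L}L^{2L}. \tag{1}$$

Theorem 3 states that every linear program with an optimal solution can be solved from every feasible basis by at most $\Phi(r/k)$ multiple pivots of width $k$. The bound does not depend on the number of variables, on the data, or on $r$ itself. As $r/k\to\infty$, it equals $(r/k)^{(1+o(1))\log(r/k)}$. Table 1 lists some cases.

**Table 1** Number of pivots that suffices, for fixed $\varepsilon,\gamma>0$

| Width $k$ (rounded up) | Pivots |
|---|---|
| $\varepsilon r$ | $O_\varepsilon(1)$ |
| $r/(\log r)^{\gamma}$ | $2^{O((\log\log r)^2)}$ |
| $r/2^{\gamma\sqrt{\log r}}$ | $r^{\gamma^2+o(1)}$ |
| $1$ | $r^{(1+o(1))\log r}$ |

The last row is the Kalai–Kleitman order of growth, and no improvement is claimed there. The third row shows that polynomial iteration counts, which single pivots cannot attain, are attained by a method that moves between feasible bases and enters only $o(r)$ columns at a time.

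The proof combines the halving argument of Kalai and Kleitman with Kalai's counting step. The halving argument fixes one variable at zero per round, so its bound grows with the dimension. The new ingredient is a form of halving that tolerates a controlled number of exceptions. This tolerance allows a whole set of variables to be fixed in each round.

Section 2 gives the definitions, and Sect. 3 presents the recursive construction. Section 4 derives the main theorem and its consequences. Section 5 contains lower bounds, and Sect. 6 lists open problems.

## 2 Multiple pivot basics and background information

A standard linear program (SLP) is: maximize $c^Tx$ subject to $Ax=b$ and $x\ge0$, where $A\in\mathbb R^{r\times n}$ has rank $r$. Let $N=\{1,\dots,n\}$. A basis is a set $B\subseteq N$ of $r$ linearly independent columns, and it is feasible if $A_B^{-1}b\ge0$. A column $q$ is *improving* if its reduced cost $c_B^TA_B^{-1}A_q-c_q$ is negative. A feasible basis without improving columns is *optimal*. An SLP is *nondegenerate* if $A_B^{-1}b>0$ for every feasible basis.

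A *multiple pivot of width $k$* starts from a feasible basis $B$ and selects $Q\subseteq N\setminus B$ with $|Q|\le k$ such that at least one column of $Q$ is improving. The multiple pivot linear program (MPLP) is the SLP restricted to the columns $B\cup Q$. The pivot replaces $B$ by an optimal basis of the MPLP. This is the definition of Vitor and Easton (2018, Sect. 4) with a bound on $|Q|$. Columns outside the new basis are not retained.

Assume that the SLP has an optimal solution. If $C\subseteq N$ contains a feasible basis, let $z(C)$ be the optimal value of the SLP restricted to the columns $C$. In particular, $z(B)$ is the value of the basic solution of $B$. A nondegenerate SLP has the following two properties.

**(P1)** If $C\subseteq C'$, then $z(C)\le z(C')$. Each $C$ contains a feasible basis $B$ with $z(B)=z(C)$.

**(P2)** If $B\subseteq C$ is a feasible basis and $z(B)<z(C)$, then $z(B\cup\{q\})>z(B)$ for some $q\in C$.

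Indeed, nondegeneracy implies that every improving column permits a strict increase of the objective. For the same reason, a multiple pivot is exactly a move from $B$ to a feasible basis $B'\subseteq B\cup Q$ with

$$z(B')=z(B\cup Q)>z(B).$$

If there are several such bases, fix an arbitrary choice for each pair $(B,Q)$.

## 3 The watch list algorithm

Throughout this section, the SLP is nondegenerate and has an optimal solution. Fix positive integers $k$ and $L$, and set

$$\eta=\left\lfloor\frac{k}{2L}\right\rfloor,\qquad h=\eta+1,\qquad a_j=2^{L-j-1}k\quad(0\le j\le L).$$

Then $a_{j+1}=a_j/2$. Since $h>k/(2L)$, these parameters satisfy

$$a_L+L\eta\le k\qquad\text{and}\qquad \frac{a_j}{h}\le 2^{L-j}L. \tag{2}$$

The construction works with a set $C$ of available columns and a *watch list* $W\subseteq C$. For a feasible basis $B\subseteq C$, let

$$u(B,C,W)=|C\setminus(B\cup W)|$$

be the number of available nonbasic columns that are not watched. Call $B$ *$j$-terminal for $(C,W)$* if

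$$z(B)=z(C)\qquad\text{or}\qquad u(B,C,W)>j\eta .$$

The goal at level $j$ is to reach a $j$-terminal basis when $|W|\le a_j$. Each successive level halves the size of the watch list and tolerates $\eta$ more unwatched columns. The first lemma describes how $u$ changes with its arguments.

**Lemma 1** *Let $B\subseteq C$ and $W\subseteq C$.*

(i) *If $U\subseteq W$, then $u(B,C,U)=u(B,C,W)+|W\setminus(U\cup B)|$.*

(ii) *If $S\subseteq W\setminus B$, then $u(B,C\setminus S,W\setminus S)=u(B,C,W)$.*

*Proof* For (i), split $C\setminus(B\cup U)$ into its elements outside $W$ and its elements inside $W$. For (ii), both sides count the set $C\setminus(B\cup W)$. □

The second lemma contains the counting step. After one well-chosen restricted problem has been solved, every better basis contains almost all columns of a prescribed set.

**Lemma 2** *Let $Z_1,\dots,Z_\ell\subseteq C$ be disjoint sets of size $h$, with union $U$. Suppose that each $C\setminus Z_i$ contains a feasible basis. Put $s=\lceil h/\ell\rceil$ and*

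$$\zeta=\max\{z(C\setminus S): |S|=s \text{ and } S\subseteq Z_i\text{ for some } i\}.$$

*Then every feasible basis $B\subseteq C$ with $z(B)>\zeta$ satisfies $|U\setminus B|\le\eta$.*

*Proof* If some $Z_i\setminus B$ contained a set $S$ of size $s$, then $B\subseteq C\setminus S$, and (P1) would give $z(B)\le\zeta$. Therefore, $|U\setminus B|\le \ell(s-1)<h=\eta+1$. □

The watch list algorithm (WLA) returns a sequence of pivots that starts at $B$. Its while loop makes several trial runs from $B$. Only one of these runs becomes part of the returned sequence.

**Algorithm 1** The watch list algorithm, WLA$(B,C,W,j)$

```
 1: if j = L then
 2:    if B is L-terminal for (C,W) then return the empty sequence
 3:    else return the single pivot with Q = C \ B
 4: U ← ∅;  ℓ ← 0
 5: while |U| ≤ a_{j+1} do
 6:    ℓ ← ℓ + 1;  π_ℓ ← WLA(B, C, U, j+1), ending at B_ℓ
 7:    if B_ℓ is j-terminal for (C,W) then return π_ℓ
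 8:    choose Z_ℓ ⊆ W \ (U ∪ B_ℓ) with |Z_ℓ| = h;  U ← U ∪ Z_ℓ
 9: s ← ⌈h/ℓ⌉;  choose i and S ⊆ Z_i with |S| = s maximizing z(C \ S)
10: π ← π_i followed by WLA(B_i, C \ S, W \ S, j), ending at B'
11: if B' is j-terminal for (C,W) then return π
12: append to π one pivot on an improving column of C, ending at B''
13: return π followed by WLA(B'', C, W \ U, j+1)
```

Define $M_L=1$ and $M_j=4^{L-j+1}L^2M_{j+1}$ for $0\le j<L$. Then

$$M_0=\prod_{i=1}^{L}4^{i+1}L^2=2^{L^2+3L}L^{2L}. \tag{3}$$

**Theorem 1** *Consider a nondegenerate SLP with an optimal solution. Let $0\le j\le L$, let $B\subseteq C$ be a feasible basis, and let $W\subseteq C$ satisfy $|W|\le a_j$. Then WLA$(B,C,W,j)$ is well defined. It returns at most $M_j$ multiple pivots of width $k$, which use only columns of $C$ and end at a basis that is $j$-terminal for $(C,W)$.*

*Proof* The proof is by downward induction on $j$. Suppose that $j=L$ and $B$ is not $L$-terminal. Then $z(B)<z(C)$, and (2) gives

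$$|C\setminus B|\le |W|+u(B,C,W)\le a_L+L\eta\le k.$$

Thus, line 3 is a pivot of width $k$, and it reaches the value $z(C)$.

Now let $j<L$, assume the theorem for $j+1$, and write $M=M_{j+1}$. A second induction, on $w=|W|$ and for all $B$ and $C$ simultaneously, shows that WLA is correct at level $j$ and returns at most

$$M+(2M+1)\,\frac{w\,a_j}{h^2} \tag{4}$$

pivots.

*Lines 4–8.* Each call in line 6 has $|U|\le a_{j+1}$. Hence $\pi_\ell$ has at most $M$ pivots, and $B_\ell$ is $(j+1)$-terminal for $(C,U)$. If line 7 returns, then the claim holds. Otherwise, $z(B_\ell)<z(C)$ and $u(B_\ell,C,W)\le j\eta$. The first inequality forces $u(B_\ell,C,U)\ge (j+1)\eta+1$. By Lemma 1(i),

$$|W\setminus(U\cup B_\ell)|\ge\eta+1=h,$$

so the set $Z_\ell$ in line 8 exists. In particular, if $w=0$, then line 7 returns in the first pass. This starts the second induction.

Every pass adds $h$ new elements of $W$ to $U$, so the loop is finite. If it ends without returning, then $a_{j+1}<|U|=\ell h\le a_j$. Consequently,

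$$|W\setminus U|<a_{j+1}\qquad\text{and}\qquad s\ge\frac h\ell\ge\frac{h^2}{a_j}. \tag{5}$$

*Lines 9–11.* Each $Z_i$ is disjoint from $B_i$, so Lemma 2 applies, and the set chosen in line 9 satisfies $z(C\setminus S)=\zeta$. Moreover, $B_i\subseteq C\setminus S$ and $|W\setminus S|=w-s<w$. The second induction therefore applies to the call in line 10. That call uses at most $M+(2M+1)(w-s)a_j/h^2$ pivots, and $B'$ is $j$-terminal for $(C\setminus S,W\setminus S)$.

Suppose that line 11 does not return. Then $z(B')<z(C)$ and $u(B',C,W)\le j\eta$. By Lemma 1(ii), also $u(B',C\setminus S,W\setminus S)\le j\eta$. Thus, $B'$ must satisfy the other terminal condition, which is $z(B')=\zeta$.

*Lines 12–13.* By (P2), the pivot in line 12 exists and $z(B'')>\zeta$. By (5), the first induction applies to the call in line 13. That call uses at most $M$ pivots and ends at a basis $\bar B$ that is $(j+1)$-terminal for $(C,W\setminus U)$. If $z(\bar B)=z(C)$, then $\bar B$ is $j$-terminal for $(C,W)$.

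Otherwise, $u(\bar B,C,W\setminus U)>(j+1)\eta$. Pivots increase the objective, so $z(\bar B)>\zeta$, and Lemma 2 gives $|U\setminus\bar B|\le\eta$. By Lemma 1(i),

$$u(\bar B,C,W)=u(\bar B,C,W\setminus U)-|U\setminus \bar B|>j\eta .$$

Again, $\bar B$ is $j$-terminal for $(C,W)$.

*The number of pivots.* The returned sequence consists of $\pi_i$, the call in line 10, and possibly lines 12 and 13. Its length is at most

$$M+\left[M+(2M+1)\frac{(w-s)a_j}{h^2}\right]+1+M
= M+(2M+1)\left[1+\frac{(w-s)a_j}{h^2}\right].$$

Since $sa_j/h^2\ge1$ by (5), this is at most (4). The second induction is complete.

Finally, $w\le a_j$, $M\ge1$, and (2) show that (4) is at most

$$M+3M\cdot4^{L-j}L^2\le 4^{L-j+1}L^2M=M_j. \qquad\square$$

WLA is a device for constructing short sequences, and no bound on its running time is claimed. In particular, line 9 maximizes over a family that may be exponentially large.

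## 4 The number of multiple pivots

Only the starting basis and one optimal basis need to be available to WLA. This observation removes the number of variables from the bound.

**Theorem 2** *Consider a nondegenerate SLP with $r$ constraints and an optimal solution, and let $1\le k\le r$. From every feasible basis, some sequence of at most $\Phi(r/k)$ multiple pivots of width $k$ reaches an optimal basis. This holds for every fixed way of choosing among the optimal bases of the MPLPs.*

*Proof* Let $B$ be the starting basis, let $B^*$ be an optimal basis, and take $L$ from (1). Set $C=W=B\cup B^*$. Then $|W|\le2r\le2^{L-1}k=a_0$. By Theorem 1 and (3), at most $\Phi(r/k)$ pivots reach a basis $\bar B$ that is $0$-terminal for $(C,C)$.

Since $u(\bar B,C,C)=0$, this basis satisfies $z(\bar B)=z(C)=z(N)$. By nondegeneracy, no column of $N$ is improving at $\bar B$. □

### 4.1 Multiple pivots and degeneracy

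The perturbation of Charnes (1952) removes the nondegeneracy assumption. It determines which optimal basis is taken when an MPLP is degenerate.

**Theorem 3** *Consider any SLP with $r$ constraints and an optimal solution, and let $1\le k\le r$. From every feasible basis, some sequence of at most $\Phi(r/k)$ multiple pivots of width $k$ reaches an optimal basis.*

*Proof* Let $B_0$ be the starting basis, and replace $b$ by

$$b(\epsilon)=b+A_{B_0}(\epsilon,\epsilon^2,\dots,\epsilon^r)^T.$$

For every basis $B$, the matrix $A_B^{-1}A_{B_0}$ is nonsingular. Hence each entry of $A_B^{-1}b(\epsilon)$ is a nonzero polynomial in $\epsilon$, whose constant term is the corresponding entry of $A_B^{-1}b$. For sufficiently small $\epsilon>0$, the perturbed SLP is therefore nondegenerate, $B_0$ is feasible for it, and each of its feasible bases is feasible for the original SLP. The perturbed SLP has an optimal solution, because it is feasible and its dual feasible region has not changed.

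Apply Theorem 2 to the perturbed SLP. Reduced costs do not depend on the right-hand side. Thus, each entering set contains an improving column of the original SLP, each new basis is optimal for the original MPLP, and the last basis is optimal for the original SLP. □

Table 1 follows by substituting into $\log\Phi=L^2+3L+2L\log L$. For example, $k=\lceil r/2^{\gamma\sqrt{\log r}}\rceil$ gives $L\le\gamma\sqrt{\log r}+3$, and so $\log\Phi\le(\gamma^2+o(1))\log r$.

### 4.2 Faces of polyhedra and LP-type problems

Theorem 3 has a purely geometric form.

**Corollary 1** *Let $P$ be a pointed $d$-dimensional polyhedron with $n$ facets, and let $1\le k\le n-d$. Any two vertices of $P$ are joined by a chain of at most $\Phi((n-d)/k)$ faces of dimension at most $k$, in which consecutive faces share a vertex.*

*Proof* The slacks of the facets identify $P$ with the feasible region of an SLP having $r=n-d$ constraints. Choose an objective whose unique maximizer is the second vertex, and start from a feasible basis of the first vertex. The feasible region of each MPLP in Theorem 3 is a face of dimension at most $|Q|\le k$. It contains the basic solutions before and after the pivot. □

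In particular, the graph diameter of $P$ is at most $r^{1+o(1)}$ times the largest diameter of its faces of dimension at most $\lceil r/2^{\sqrt{\log r}}\rceil$, where $r=n-d$.

The width cannot be lowered arbitrarily. A $k$-dimensional polytope with $n$ facets has diameter at most $2^kn$ (Larman 1970). A polynomial bound for pivots of width $O(\log n)$ would therefore imply the polynomial Hirsch conjecture.

The proof also applies beyond linear programming. An *LP-type problem* (Matoušek et al. 1996) consists of a finite set $N$ and a function $z$ from its subsets to a totally ordered set. The function is monotone, and it is *local*: if $C\subseteq C'$, $z(C)=z(C')$, and $z(C'\cup\{q\})>z(C')$, then $z(C\cup\{q\})>z(C)$. A basis is a set all of whose proper subsets have smaller value.

**Corollary 2** *Suppose that all bases of an LP-type problem have at most $r$ elements, and let $1\le k\le r$. From every basis, the value $z(N)$ can be reached in at most $\Phi(r/k)$ steps. Each step adds at most $k$ elements and passes to a basis that has the value of the enlarged set and is contained in it.*

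*Proof* Property (P1) is immediate. For (P2), suppose that no single element of $C$ increases $z(B)$, and add the elements of $C$ to $B$ one at a time. By locality, the value never increases, so $z(B)=z(C)$. Theorem 1 uses only (P1) and (P2). Apply it with $C=W=B\cup B^*$, as in Theorem 2. □

## 5 Worst-case study

This section shows that the choice of the entering columns is essential.

### 5.1 The need for nonimproving columns

*Example 1* Consider the problem

$$\text{maximize } x_r\quad\text{subject to}\quad x_1\le1,\qquad x_{i}-x_{i-1}\le1\ \ (2\le i\le r),\qquad x\ge0,$$

started from the slack basis. The unique optimal basis consists of $x_1,\dots,x_r$. Thus, every sequence of pivots of width $k$ that solves the problem has length at least $\lceil r/k\rceil$.

Suppose that $x_{i+1},\dots,x_r$ have replaced the slacks of their rows. The objective then equals $r-i+x_i$ minus the sum of those slacks. The only improving column is $x_i$, and it replaces the slack of row $i$. A method that enters only improving columns therefore needs $r$ pivots, whatever its width.

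The double pivot simplex method of Vitor and Easton (2018) enters only improving columns. Example 1 shows that its direct extension to $k$ columns has no bound in terms of $r/k$. Their more general definition of a multiple pivot is needed for Theorem 3.

### 5.2 The greedy rule

The *greedy rule of width $k$* chooses $Q$ to maximize $z(B\cup Q)$ over all sets of at most $k$ columns, improving or not. For $k=1$, this is the greatest improvement rule, which Jeroslow (1973) proved to be exponential. The following construction applies to every width.

Let $P=\{y\in\mathbb R^p_+:Fy=f\}$ be a polytope, where $F$ has $m$ independent rows. Let $t$ and $g$ be linear functions. A *shadow path of length $T$* is an edge path through nondegenerate vertices $v_0,\dots,v_T$ with two properties:

(i) $t(v_0)<\dots<t(v_T)=\max_P t$.

(ii) For each $\theta\in[t(v_0),t(v_T)]$, the function $g$ has a unique maximizer on $P\cap\{t=\theta\}$, and this maximizer lies on the path.

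**Lemma 3** *Suppose that $P$ has a shadow path of length $T\ge2$, and let $k\ge1$. There is a bounded SLP with $(k+1)(m+1)$ constraints and $(k+1)p+1$ variables on which the greedy rule of width $k$ takes at least $T-1$ pivots from some feasible basis.*

*Proof* Put $K=k+1$, and choose

$$0\le\delta_K<\dots<\delta_1<\min_i\,\bigl(t(v_i)-t(v_{i-1})\bigr).$$

Link $K$ copies of $P$ through a variable $\tau\ge0$:

$$\text{maximize } \mu\tau+\sum_{j=1}^K g(y^j)\quad\text{subject to}\quad y^j\in P,\quad t(y^j)-\tau=t(v_0)+\delta_j\quad(1\le j\le K).$$

The feasible values of $\tau$ form the interval $[0,\,t(v_T)-t(v_0)-\delta_1]$. For each such $\tau$, the unique best solution $V(\tau)$ places every copy on the shadow path. The value of $V(\tau)$ is continuous and piecewise linear in $\tau$. Choose $\mu$ so large that this value is strictly increasing.

Copy $j$ reaches $v_i$ at $\tau=t(v_i)-t(v_0)-\delta_j$. For $i\ge1$, call this time an *event*. The feasible events are $0<\lambda_1<\dots<\lambda_\Lambda$, where $\Lambda=(T-1)K+1$. They belong to the copies $1,\dots,K$ in cyclic order.

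At $V(\lambda_a)$, one copy is at a vertex and has $m$ positive variables. Every other copy is in the interior of an edge and has $m+1$ positive variables. Together with $\tau$, this gives $K(m+1)$ positive variables. This support determines the solution, since the copy at a vertex determines $\tau$ and $t$ is injective on each path edge. Hence the support is a nondegenerate feasible basis $B_a$.

Suppose that $a+k\le\Lambda$. The events $\lambda_a,\dots,\lambda_{a+k}$ belong to $K$ different copies. Any set $Q$ of at most $k$ columns contains no column of at least one copy. In the MPLP, that copy is confined to the path edge that ends at its event. Therefore, $\tau\le\lambda_{a+k}$, and every solution of the MPLP other than $V(\lambda_{a+k})$ has a smaller value than $V(\lambda_{a+k})$.

Conversely, $V(\lambda_{a+k})$ is attainable with $k$ columns. For each of the events $\lambda_a,\dots,\lambda_{a+k-1}$, enter the column that leads the corresponding copy onto its next path edge.

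Thus, the greedy rule moves from $B_a$ to $B_{a+k}$. Starting at $B_1$, it takes at least $\lfloor(\Lambda-1)/k\rfloor\ge T-1$ pivots. □

**Theorem 4** *Let $k\ge1$.*

(i) *For every $T\ge2$, there is a bounded SLP with $r=2(k+1)$ constraints on which the greedy rule of width $k$ can take at least $T-1$ pivots.*

(ii) *For every $m\ge2$, there is a bounded SLP with $r=(k+1)(m+1)$ constraints and fewer than $2r$ variables on which the greedy rule of width $k$ can take at least $2^{m-1}-1$ pivots.*

*Proof* For (i), let $P=\{y\ge0:\sum_{l=0}^Ty_l=1\}$, with $t(y)=\sum_l l\,y_l$ and $g(y)=-\sum_l l^2y_l$. If $t(y)=\theta\in[i-1,i]$, then

$$-g(y)-(2i-1)\theta+i(i-1)=\sum_l(l-i+1)(l-i)\,y_l\ge0.$$

Equality holds exactly when $y$ is supported on $\{i-1,i\}$. Hence the unit vectors form a shadow path of length $T$, and Lemma 3 applies with $m=1$.

For (ii), use the following theorem of Goldfarb (1983); see also Amenta and Ziegler (1999). There is a simple $m$-dimensional polytope with $2m$ facets and $2^m$ vertices, together with a projection to the plane that maps these vertices to distinct vertices of the image polygon.

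Choose coordinates $(t,g)$ in the plane so that $t$ separates the vertices. After possibly reversing the sign of $g$, the upper boundary of the polygon has at least $2^{m-1}$ edges. The preimage of each such edge is a face with exactly two vertices, so it is an edge of the polytope. These edges form a shadow path. In slack form, the polytope has $m$ rows and $2m$ columns, and Lemma 3 applies. □

In part (i), the greedy rule takes arbitrarily many pivots, although $r/k\le4$ and Theorem 3 gives a constant bound. In part (ii), it takes $2^{\Omega(r/k)}$ pivots, although $2^{O(\log^2(r/k))}$ suffice.

## 6 Conclusions and future research

This paper proves that the Kalai–Kleitman bound holds at every scale. When $k$ columns may enter at once, a program with $r$ constraints obeys a bound of the same form as a program with $r/k$ constraints under single pivots. A polynomial number of multiple pivots therefore suffices at a width that is a vanishing fraction of the basis size.

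Three questions remain open. The first is whether sequences as short as those of Theorem 3 can be found efficiently. Theorem 4 shows that the best possible single iteration is not a reliable guide.

The second concerns the smallest width that always permits polynomially many pivots. The disproof of the polynomial Hirsch conjecture excludes width $O(\log n)$, while width $r/2^{\gamma\sqrt{\log r}}$ suffices for every fixed $\gamma$. This paper does not decide whether width $r^{1-\varepsilon}$ suffices for some $\varepsilon>0$.

The third concerns programs with few nonbasic columns. If $d=n-r$ is much smaller than $r$, a natural goal is the stronger bound $(n/k)^{O(\log(2d/k))}$ for $k\le d$.

## References

Amenta N, Ziegler G (1999) Deformed products and maximal shadows of polytopes. Contemp Math 223:57–90

Baligács J, Disser Y, Mosis N (2026) Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748

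Charnes A (1952) Optimality and degeneracy in linear programming. Econometrica 20(2):160–170

Clarkson K (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM 42(2):488–499

Goldfarb D (1983) Worst case complexity of the shadow vertex simplex algorithm. Technical report, Columbia University

Jeroslow R (1973) The simplex algorithm with the pivot rule of maximizing criterion improvement. Discrete Math 4:367–377

Kalai G (1992) Upper bounds for the diameter and height of graphs of convex polyhedra. Discrete Comput Geom 8:363–372

Kalai G (1997) Linear programming, the simplex algorithm and simple polytopes. Math Program 79:217–233

Kalai G, Kleitman D (1992) A quasi-polynomial bound for the diameter of graphs of polyhedra. Bull Am Math Soc 26(2):315–316

Larman D (1970) Paths on polytopes. Proc Lond Math Soc 20:161–178

Liu T, Ge D, Ye Y (2026) A curved-path refinement of the Kalai–Kleitman diameter bound. arXiv:2609.33434

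Matoušek J, Sharir M, Welzl E (1996) A subexponential bound for linear programming. Algorithmica 16:498–516

Natura B (2026) Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958

Santos F (2012) A counterexample to the Hirsch conjecture. Ann Math 176(1):383–412

Sukegawa N (2019) An asymptotically improved upper bound on the diameter of polyhedra. Discrete Comput Geom 62:690–699

Todd M (2014) An improved Kalai–Kleitman bound for the diameter of a polyhedron. SIAM J Discrete Math 28(4):1944–1947

Vitor F, Easton T (2018) The double pivot simplex method. Math Meth Oper Res 87:109–137

Yang Y (2020) A double-pivot simplex algorithm and its upper bounds of the iteration numbers. Res Math Sci 7:34
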